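# Kaplan–Yorke Bounds and Universal Tail Exponents in Partially Unstable Kesten Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kesten's theorem describes the tail of the recursion $x_t=A_tx_{t-1}+\eta_t$ when all Lyapunov exponents are negative. Non-normality can make some exponents positive although every $A_t$ is spectrally stable. The state then diverges, but its distance to the unstable Oseledets space becomes stationary. Troude and Sornette asked for the tail of this cointegration residual. We give three answers, all for Gaussian additive noise.

- For stationary ergodic coefficients satisfying a minorization condition, the tail exponent is at most a Kaplan–Yorke dimension computed from the Lyapunov spectrum alone.
- For i.i.d. coefficients with an isotropic or suitably smooth law and all moments, the tail is asymptotically Pareto. Its exponent solves Kesten's equation with the norm replaced by a product of singular values. Isotropic laws attain the Kaplan–Yorke bound in a limit of strong non-normality.
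- In high dimension, successive residuals have exponents $2j+2|\gamma_{r+1}|/(\gamma_r-\gamma_{r+1})+o(1)$, where $\gamma_r\ge0>\gamma_{r+1}$. We prove this for Gaussian coefficients with any mean of norm at most $1/2$, and for a class of isotropic laws with fixed singular values.

## I. Introduction

Power laws in turbulent transport, asset prices and wealth are commonly modelled by the random recursion
$$x_t=A_tx_{t-1}+\eta_t,\qquad x_t\in\mathbb R^N. \tag{1}$$
When the top Lyapunov exponent is negative, Kesten's theorem and its extensions [2–4] give a stationary law with a Pareto tail, under irreducibility and moment conditions. The tail exponent is the order $\alpha$ at which $\mathbb E\|A_n\cdots A_1\|^\alpha$ neither grows nor decays exponentially. Large values come from atypically large products, so the Lyapunov exponents alone give no bound on $\alpha$.

Troude and Sornette [1] emphasized that non-orthogonal eigenvectors can push some Lyapunov exponents above zero while every $A_t$ remains spectrally stable. They proposed to read this regime as *stochastic cointegration*: the state diverges, but the combinations given by the stable left Oseledets vectors stay stationary. They left open how power laws arise in this stable block and what fixes their exponent.

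We answer this question by identifying a mechanism that is absent from the stable regime. The unstable space, which is determined by the past, occasionally almost contains a direction that the future will contract. A typical product then amplifies the residual exponentially. Both the probability of the alignment and the amplification are set by the Lyapunov exponents $\gamma_1\ge\dots\ge\gamma_N$.

Under a minorization condition, and without independence in time, the residual attached to a negative exponent $\gamma_k<\gamma_{k-1}$ therefore has tail exponent at most
$$D_k=\min_{j:\,\gamma_j>0}\ \sum_{i=j+1}^{k}\Big(1-\frac{\gamma_i}{\gamma_j}\Big) \tag{2}$$
(Theorem 1). For isotropic or smooth i.i.d. coefficients we find the exact exponent (Theorem 2), and we show that isotropic laws attain (2) in a limit (Theorem 3). For two classes of high-dimensional models, the leading exponent depends only on where zero falls between two consecutive Lyapunov exponents, and it is asymptotically at most 2 (Theorem 4).

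The closest earlier result is that of Benoist and Bruère [5]. They proved that a Zariski dense affine random walk has a stationary law on affine $(k-1)$-planes exactly when $\gamma_k<0$. Our residual is the distance from the origin to that random plane. Recent tail theorems treat a stable non-normal model [6] and the critical case $\gamma_1=0$ [7], and angles between Oseledets spaces are studied in [8].

Formula (2) has the form introduced by Kaplan and Yorke [9], and Lemma 1 below is a relative of Falconer's singular value estimate [10]. For $k=N$, our moment equation reduces to the classical one for negative moments of a random product [11,12]. Lyapunov spectra of isotropic products were computed by Newman [13]. The equality of spacing and variance behind Theorem 4 can be read from explicit formulas for centred Gaussian matrices [13,14]. We know of no earlier version of the tail bound (2) for general $k$, or of Theorem 4.

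Section II sets up the problem and Section III treats a planar example. Section IV contains the four theorems, Section V applies them, and Section VI concludes. The Gaussian case of Theorem 4 is proved in the Appendix.

## II. Mathematical Framework

### A. Partially Unstable Kesten Process

The $\eta_t$ are i.i.d. standard Gaussian vectors. They are independent of $(A_t)_{t\in\mathbb Z}$, a stationary ergodic sequence of invertible real matrices with $\mathbb E\ln^+\|A_t^{\pm1}\|<\infty$. We write $s_1\ge\dots\ge s_N$ for singular values, and
$$\Pi_n=A_n\cdots A_1,\qquad \gamma_i=\lim_{n\to\infty} n^{-1}\ln s_i(\Pi_n).$$
The limit holds almost surely and in $L^1$.

We assume $\gamma_1>0>\gamma_N$, and let $r$ be the number of nonnegative exponents. An index $k$ is a *stable level* if $\gamma_k<0$ and $\gamma_k<\gamma_{k-1}$. The index $r+1$ is always a stable level.

Fix a stable level $k$. Let $V_t$ be the sum of the Oseledets spaces of $\gamma_1,\dots,\gamma_{k-1}$. It has dimension $k-1$, depends only on $(A_u)_{u\le t}$, and satisfies $V_t=A_tV_{t-1}$ [15]. Let $P_t$ be the orthogonal projection onto $V_t^\perp$. For $k=r+1$, the space $V_t^\perp$ is the cointegrating space of [1].

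Since $P_tA_t=P_tA_tP_{t-1}$, the vector $P_tx_t$ obeys a closed affine recursion with top exponent $\gamma_k<0$. It therefore approaches the stationary solution [16]
$$y_t=\sum_{n\ge0}P_tA_t\cdots A_{t-n+1}\eta_{t-n}. \tag{3}$$
We study the *residual* $Z_k=|y_0|$, which is the limit in law of $\operatorname{dist}(x_t,V_t)$.

### B. Assumptions on the Coefficients

"Uniform" always refers to the rotation-invariant probability measure. Theorem 1 needs only the following condition.

**(M)** There are $c>0$ and an event $\mathcal G$ of positive probability, determined by $A_1,A_2,\dots$, on which the conditional law of $V_0$ given $A_1,A_2,\dots$ dominates $c$ times the uniform law.

For example, (M) holds if $A_t=B_t+\varepsilon G_t$, where $(B_t)$ is any stationary ergodic sequence, $\varepsilon>0$, and the $G_t$ are i.i.d. standard Gaussian matrices independent of $(B_t)$. Indeed, given everything except $G_0$, the density of $A_0$ is bounded below on the unit ball, and $V_0=A_0V_{-1}$.

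The exact results concern i.i.d. coefficients for which $\|A\|$ has moments of all orders. We call their law

- **isotropic** if $OAO^{\mathsf T}$ has the law of $A$ for every $O\in SO(N)$;
- **smooth** if either (a) $A$ is Gaussian, with any mean and nonsingular covariance, or (b) $\|A^{-1}\|$ also has all moments, and the image of some $\Pi_m$ in $PGL_N(\mathbb R)$ has a density that is bounded below near the identity.

For a smooth law there are $m'$ and $c>0$ such that, for every flag $\xi$,
$$\mathbb P(\Pi_{m'}\xi\in\cdot)\ge c\times\text{uniform}. \tag{4}$$
In case (a) this follows as above. In case (b), high convolution powers of the density are bounded below on any given compact subset of the identity component. We take such a set with nonempty interior that is invariant under left rotations.

Smooth laws therefore satisfy (M), with $\mathcal G$ the sure event. Their Lyapunov spectrum is simple [17]. Isotropic laws also satisfy (M) with the sure event, because $V_0$ is then uniform and independent of the future.

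### C. Transverse Amplification

Let $\mathcal F$ be the manifold of pairs $\xi=(V\subset W)$ with $\dim V=k-1$ and $\dim W=k$, and let $d\xi$ be its uniform law. For a unit vector $w\in W$ orthogonal to $V$, put
$$R_k(M,\xi)=\operatorname{dist}(Mw,MV).$$
For a complete flag, $R_1,\dots,R_N$ are the diagonal entries of the QR decomposition. They satisfy
$$R_k(M'M,\xi)=R_k(M',M\xi)R_k(M,\xi),\qquad s_N\le R_k\le s_1 .$$

The product $R_1\cdots R_k$ is the volume expansion on $W$. Its ratio to $s_1\cdots s_k$ is at most 1. It is at least the modulus of a minor of a uniform rotation, which has an integrable logarithm. Hence
$$\int\ln R_k(M,\xi)\,d\xi=\ln s_k(M)+O_N(1). \tag{5}$$

Higher moments of $R_k$ involve the larger singular values as well. For $q>0$, define
$$\Phi_{k,q}(M)=\max_{j\le k}\ s_j^{\,q}\prod_{i=j+1}^k\frac{s_i}{s_j}. \tag{6}$$
This equals $s_k^q$ for $q\le1$, equals $s_ks_{k-1}^{q-1}$ for $1\le q\le2$, and so on.

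**Lemma 1.** *There are $c,C>0$, depending only on $N$, such that*
$$c\prod_{i\le k}\min\Big(1,\frac{s_i}x\Big)\ \le\ \int \mathbf 1\{R_k(M,\xi)>x\}\,d\xi\ \le\ C\prod_{i\le k}\min\Big(1,\frac{s_i}x\Big).$$
*The upper bound holds for all $x>0$, and the lower bound for $0<x\le cs_1$. For non-integer $q>0$, we have $\int R_k^q\,d\xi\asymp\Phi_{k,q}(M)$, with constants depending on $N$ and $q$.*

*Proof.* Let $\tau_1\ge\dots\ge\tau_k$ be the singular values of $M|_W$, so that $\tau_i\le s_i$. The normal to $MV$ inside $MW$ is $(M|_W)^{-\mathsf T}w$. In the singular basis of $M|_W$, this gives
$$R_k=\Big(\sum_{i\le k}w_i^2/\tau_i^2\Big)^{-1/2}.$$
Given $W$, the vector $w$ is uniform on the sphere, and
$$\mathbb P(|w_i|\le\epsilon_i\text{ for }2\le i\le k)\asymp\prod_{i=2}^k\min(1,\epsilon_i).$$
The event $R_k>x$ forces $x<s_1$ and $|w_i|<s_i/x$ for all $i$. This proves the upper bound.

With a positive probability that does not depend on $M$, the projection onto the top $k$ right singular directions shrinks no vector of $W$ by more than a factor 2. Then $\tau_i\ge s_i/2$ for all $i\le k$. If also $x<s_1/(2\sqrt k)$ and $|w_i|\le\tau_i/(x\sqrt k)$ for $i\ge2$, then $R_k>x$. This proves the lower bound.

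Finally, consider $g(x)=x^q\prod_{i\le k}\min(1,s_i/x)$ on $(0,s_1]$. Its logarithm is concave and piecewise linear in $\ln x$, with slopes among $q,q-1,\dots,q-k+1$. Its maximum is $\Phi_{k,q}$, attained at some $s_j$. For non-integer $q$ no slope vanishes, so $\int g(x)\,dx/x\le C_q\Phi_{k,q}$. This bounds the moment from above. Markov's inequality at $x=cs_j$ bounds it from below. ∎

## III. Two-Dimensional Illustration

Take the rotating model of [1] with constant parameters,
$$A_t=\rho\,O_t\begin{pmatrix}0&\kappa\\ \kappa^{-1}&0\end{pmatrix}O_t^{\mathsf T},\qquad 0<\rho<1<\kappa,$$
where the $O_t$ are independent uniform rotations. The eigenvalues are $\pm\rho$, and the eigenvector condition number is $\kappa$. With $\theta$ uniform,
$$R_2=\rho\,(\kappa^2\cos^2\theta+\kappa^{-2}\sin^2\theta)^{-1/2}.$$
Hence $\gamma_{1,2}=\ln\rho\pm\ell$, where $\ell=\ln[(\kappa+\kappa^{-1})/2]$. The process is partially unstable when $\ell>-\ln\rho$.

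The line $V_0$ lies within an angle $e^{-n(\gamma_1-\gamma_2)}$ of the most contracted direction of $\Pi_n$ with a probability of the same order. The transverse component is then multiplied by about $e^{n\gamma_1}$. This suggests a tail exponent $\alpha_2\le(\gamma_1-\gamma_2)/\gamma_1$. Theorem 2 confirms it and, since $\mathbb ER_2^2=\rho^2<1$, gives
$$2<\alpha_2\le\frac{2\ell}{\ell+\ln\rho}.$$
Thus $\alpha_2\to2$ as $\kappa\to\infty$. A Gaussian approximation $2|\gamma_2|/\operatorname{Var}\ln R_2$, of the kind used in [1] for the stable regime, would instead diverge like $\ln\kappa$.

## IV. General N-Dimensional Case

### A. A Kaplan–Yorke Bound

Put
$$\psi_k(q)=\max_{j\le k}\Big[q\gamma_j-\sum_{i=j+1}^k(\gamma_j-\gamma_i)\Big].$$
This function vanishes at 0 and has slopes $\gamma_k,\gamma_{k-1},\dots,\gamma_1$ on $[0,1],[1,2],\dots,[k-1,\infty)$. Its positive zero is the number $D_k$ of (2). So $D_k$ is the Kaplan–Yorke dimension of the reversed list $-\gamma_k,\dots,-\gamma_1$, with the last slope continued indefinitely.

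**Theorem 1.** *In the stationary ergodic setting of Section II A, let $k$ be a stable level satisfying* (M). *Then*
$$\mathbb P(Z_k>x)\ge x^{-D_k-o(1)}\qquad(x\to\infty).$$
*In particular, $\mathbb EZ_k^p=\infty$ for every $p>D_k$.*

*Proof.* Given the coefficients, $y_n$ is the sum of $P_n\Pi_n\eta_0$ and an independent symmetric vector. Since $\max(|a+b|,|a-b|)\ge|a|$,
$$\mathbb P(Z_k>x)\ge\tfrac12\,\mathbb P(|P_n\Pi_n\eta_0|>x).$$
With $\xi_0=(V_0\subset V_0+\mathbb R\eta_0)$, we have
$$|P_n\Pi_n\eta_0|=R_k(\Pi_n,\xi_0)\,|P_0\eta_0|. \tag{7}$$
Given the coefficients, $P_0\eta_0$ is standard Gaussian in $V_0^\perp$, so its direction is uniform and independent of its length. Restricting to $|P_0\eta_0|\ge1$ and using (M) gives, for all $n$ and $x$,
$$\mathbb P(Z_k>x)\ge c'\,\mathbb E\Big[\mathbf 1_{\mathcal G}\int\mathbf 1\{R_k(\Pi_n,\xi)>x\}\,d\xi\Big]. \tag{8}$$

Fix $j$ with $\gamma_j>0$. Take $0<\epsilon<\gamma_j/2$ and $n=\lceil\ln x/(\gamma_j-2\epsilon)\rceil$. With probability tending to 1, $s_i(\Pi_n)\ge e^{n(\gamma_i-\epsilon)}$ for all $i$. On that event $s_j\ge xe^{n\epsilon}$, and
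$$\min(1,s_i/x)\ge e^{-n(\gamma_j-\gamma_i)}\qquad(i>j).$$
For large $x$, Lemma 1 and (8) give
$$\mathbb P(Z_k>x)\ge c''\exp\Big(-n\sum_{i=j+1}^k(\gamma_j-\gamma_i)\Big).$$
Let $x\to\infty$, then $\epsilon\to0$, and optimize over $j$. ∎

Some assumption such as (M) is necessary, since a constant hyperbolic matrix has Gaussian residuals.

### B. The Exact Tail Exponent

**Theorem 2.** *Let the coefficients be i.i.d. with an isotropic or smooth law, let $\gamma_1>0$, and let $k$ be a stable level. The limit*
$$\phi_k(q)=\lim_{n\to\infty}\frac1n\ln\mathbb E\,\Phi_{k,q}(\Pi_n)\qquad(q>0) \tag{9}$$
*exists and has a unique positive zero $\alpha_k$. This zero satisfies $\alpha_k\le D_k$, and*
$$\mathbb P(Z_k>x)\sim C_k\,x^{-\alpha_k}\quad\text{with }0<C_k<\infty .$$

Setting $k=1$ in (6) gives $\|M\|^q$, so $\phi_k(\alpha)=0$ extends Kesten's equation. The last two steps of the proof follow the Mellin transform method of [18].

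*Proof.* We drop the index $k$. For $\operatorname{Re}q>0$, define
$$\mathcal T_qf(\xi)=\mathbb E\big[R(A,\xi)^qf(A\xi)\big].$$

*Step 1: growth of moments.* We show that for real $q>0$ there is a number $\phi(q)$ with
$$\mathbb E R(\Pi_n,\xi)^q\asymp e^{n\phi(q)}\quad\text{uniformly in $n$ and $\xi$}. \tag{10}$$
For an isotropic law, the distribution of $R=R(A,\xi)$ does not depend on $\xi$. Then (10) is an equality, with $\phi(q)=\ln\mathbb ER^q$.

For a smooth law we work on $C^1(\mathcal F)$. Suppose first that $p$ is a Gaussian density on matrices, or a smooth compactly supported function on $PGL_N$, whose elements we normalize by $|\det|=1$. Writing $\xi=O\xi_*$ for a fixed $\xi_*$, we have
$$\int p(g)R(g,\xi)^qf(g\xi)\,dg=\int p(gO^{-1})R(g,\xi_*)^qf(g\xi_*)\,dg .$$
The right side is smooth in $O$. This operator is therefore bounded from $C^0$ to $C^2$, and hence compact on $C^1$. This covers case (a), with $m=1$.

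In case (b), the map $f\mapsto R(g,\cdot)^qf(g\,\cdot)$ has norm on $C^1$ bounded by a polynomial in $\|g\|+\|g^{-1}\|$. After the scalar factor of $\Pi_m$ is averaged out, $\mathcal T_q^m$ has the form above, with $p$ integrable against all such polynomials. Approximating $p$ in the weighted $L^1$ norm shows that $\mathcal T_q^m$ is compact. In both cases the moment assumptions make $\mathcal T_q$ holomorphic in $q$.

For real $q$, (4) shows that $\mathcal T_q^{m'}$ maps every nonzero nonnegative function to a strictly positive one. The Krein–Rutman theorem [19] states that the spectral radius of a compact, strongly positive operator is an algebraically simple, strictly dominant eigenvalue with a positive eigenfunction. We apply it to a power of $\mathcal T_q$. It follows that $\mathcal T_q$ has such an eigenvalue $e^{\phi(q)}$, with eigenfunction $h_q>0$. Comparing $1$ with $h_q$ gives (10).

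*Step 2: the zero of $\phi$.* Integrating (10) over $\xi$ and using Lemma 1 proves (9) for non-integer $q$. All the functions involved are convex in $q$, so (9) holds for every $q>0$. Jensen's inequality then gives $\phi\ge\psi_k$.

The bounded function $\xi\mapsto\mathbb E\ln R(A,\xi)$ is constant in the isotropic case. In the smooth case, (4) makes the chain $\Pi_n\xi$ uniformly ergodic. In both cases $n^{-1}\mathbb E\ln R(\Pi_n,\xi)$ converges to a constant, uniformly in $\xi$. By (5), the constant is $\gamma_k<0$.

Fix $n$ with $\sup_\xi\mathbb E\ln R(\Pi_n,\xi)<0$. Since $(R^q-1)/q$ decreases to $\ln R$ as $q\downarrow0$, Dini's theorem gives $\sup_\xi\mathbb ER(\Pi_n,\xi)^q<1$ for small $q$. Thus $\phi<0$ near 0. By convexity, $\phi$ has a unique positive zero $\alpha\le D_k$, and $\phi'(\alpha)>0$.

In (7), the pair $(V_0,\eta_0)$ is independent of $\Pi_n$. So (3) and (10) give $\mathbb EZ^q<\infty$ for $0<q<\alpha$. Integrating (8) gives $\mathbb EZ^q\ge ce^{n\phi(q)}$ for every $n$, so $\mathbb EZ^q=\infty$ for $q>\alpha$.

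*Step 3: continuation of $\mathbb EZ^q$.* For $f\in C^1(\mathcal F)$, set
$$F_q(V,y)=\delta^q f(V\subset V+\mathbb Ry),\qquad \delta=\operatorname{dist}(y,V),$$
with $F_q=0$ when $\delta=0$. Put $\mu_q(f)=\mathbb EF_q(V_0,y_0)$. For $0<\operatorname{Re}q<\alpha$, stationarity gives
$$\mu_q(f-\mathcal T_qf)=e_q(f):=\mathbb E\big[F_q(V_1,A_1y_0+\eta_1)-F_q(V_1,A_1y_0)\big]. \tag{11}$$

Let $\epsilon=\min(1,\alpha/2)$ and $a=\operatorname{Re}q\ge\epsilon$. Treating $|\eta|\le\delta/2$ and $|\eta|>\delta/2$ separately gives
$$|F_q(V,y+\eta)-F_q(V,y)|\le C_q\|f\|_{C^1}\big(|\eta|^a+|\eta|^\epsilon\delta^{a-\epsilon}\big).$$
In (11) we have $\delta\le\|A_1\|Z$, and $A_1,\eta_1,Z$ are independent. Hence $e_q$ is a holomorphic family of bounded functionals on the strip $\epsilon<\operatorname{Re}q<\alpha+\epsilon$.

In the isotropic case, (11) gives $\mathbb EZ^q=e_q(1)/(1-\mathbb ER^q)$. Since $\gamma_1>\gamma_N$, we have $s_1(A)>s_N(A)$ with positive probability. Then $R(A,\cdot)$ is continuous and nonconstant on the connected manifold $\mathcal F$. So $\ln R$ is nonlattice, and on the line $\operatorname{Re}q=\alpha$ the denominator has only a simple zero at $\alpha$.

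In the smooth case, $\mathbb EZ^q=e_q((1-\mathcal T_q)^{-1}1)$ wherever the inverse exists. By compactness of $\mathcal T_q^m$, it exists unless 1 is an eigenvalue.

Suppose that $\mathcal T_{\alpha+i\omega}f=f$ with $\omega\ne0$ and $f\ne0$, and put $u=f/h_\alpha$. Strong positivity, applied at a maximum of $|u|$, shows that $|u|$ is constant. Equality in the triangle inequality and continuity then give, almost surely,
$$R(\Pi_m,\xi)^{i\omega}u(\Pi_m\xi)=u(\xi)\quad\text{for all }\xi .$$
With positive probability, $\Pi_m$ has distinct real eigenvalues, two of which satisfy $|\lambda/\lambda'|^{i\omega}\ne1$. Each of $|\lambda|$ and $|\lambda'|$ is the value of $R(\Pi_m,\cdot)$ at a fixed flag. This is a contradiction.

Near $q=\alpha$, perturbation of the simple eigenvalue shows that $(1-\mathcal T_q)^{-1}$ has a simple pole, because $\phi'(\alpha)>0$.

*Step 4: the tail.* In both cases $\mathbb E[Z^q;Z\ge1]$ continues across the line $\operatorname{Re}q=\alpha$, with at most a simple pole at $\alpha$. By Landau's theorem, the Laplace transform of a positive measure is singular at its abscissa of convergence [20]. The pole is therefore present, with principal part $c/(\alpha-q)$ and $c>0$.

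The function $S(u)=\mathbb E[Z^{\alpha+1};1\le Z\le e^u]$ is nondecreasing. Its transform $\int e^{-wu}dS(u)$, minus $c/(w-1)$, extends continuously to $\operatorname{Re}w\ge1$. The Wiener–Ikehara theorem [20] gives $S(u)\sim ce^u$. Integration by parts yields $\mathbb P(Z>x)\sim(c/\alpha)x^{-\alpha}$. ∎

### C. Large Non-Normality

**Theorem 3.** *Fix $a_1\ge\dots\ge a_N$ with $a_1>0>a_k$ and $a_{k-1}>a_k$. Consider isotropic laws indexed by $L\to\infty$ such that*
$$\ln s_i(A)=La_i+\zeta_i,\qquad \ln\mathbb Ee^{p|\zeta_i|}=o(L)\quad\text{for all $i$ and all $p>0$}.$$
*Then $\gamma_i/L\to a_i$ and $\alpha_k/D_k\to1$.*

*Proof.* Isotropy and (5) give $\gamma_i=\mathbb E\ln s_i(A)+O(1)=La_i+o(L)$. For non-integer $q$, Lemma 1 gives
$$\phi_k(q)=\ln\mathbb E\Phi_{k,q}(A)+O(1).$$
By the inequalities of Hölder and Jensen, $\phi_k(q)/L$ converges to the function $\psi_k(q)$ built from $(a_i)$. So does $\psi_k(q)/L$. The limit changes sign at its unique positive zero, so both $\alpha_k$ and $D_k$ converge to that zero. ∎

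The bound (2) is thus asymptotically attained for every such shape of spectrum. If $\sum a_i\le0$, the examples can be spectrally stable. Horn's converse to Weyl's inequalities [21] gives a triangular matrix with singular values $\frac12e^{La_i}$ and all eigenvalues equal to their geometric mean. We conjugate it by uniform rotations.

### D. Scaling with the Dimension N

We now let $N\to\infty$ in two classes of i.i.d. models. The constants $\sigma_0$ and $c>0$ are fixed.

- **(G)** $A=B+\sigma G/\sqrt N$, where $G$ has i.i.d. standard Gaussian entries, $B$ is any deterministic matrix with $\|B\|\le\frac12$, $0<\sigma\le\sigma_0$, and $\gamma_1>0$.
- **(I)** The law is isotropic, $\mathbb E(\|A\|+\|A^{-1}\|)^p=N^{o(1)}$ for every $p>0$, $\gamma_1\ge c$, and $r\le(1-c)N$.

Write $\Delta=\gamma_r-\gamma_{r+1}$ for the gap that contains zero.

**Theorem 4.** *In both classes, $\Delta=N^{-1+o(1)}$, and for fixed $j\ge0$ the index $r+1+j$ is a stable level when $N$ is large. In class* (G), *and in class* (I) *with deterministic singular values,*
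$$\alpha_{r+1+j}=2j+\frac{2|\gamma_{r+1}|}{\gamma_r-\gamma_{r+1}}+o(1). \tag{12}$$
*In class* (I) *with random singular values,* (12) *holds with $\le$. In all these cases, $\limsup\alpha_{r+1}\le2$.*

*Proof.* Put $l=r-1$, $d=N-l$ and $m=j+2$. We prove that $\Delta=N^{-1+o(1)}$ and that, for $2\le i\le m$ and fixed $q>0$,
$$\gamma_{l+i}=\gamma_r-(i-1)\Delta+o(\Delta),\qquad
\phi_{l+i}(q)=q\gamma_{l+i}+\tfrac12q^2\Delta+o(\Delta). \tag{13}$$

These relations imply the theorem. For $k=l+m$, the ratio $\gamma_k/\Delta=\gamma_{r+1}/\Delta-j+o(1)$ is bounded. Along a subsequence on which it tends to $-\beta$, we have $\phi_k(q)/\Delta\to q(q/2-\beta)$, so $\alpha_k\to2\beta$. If the second relation holds only with $\ge$, we still get $\limsup\alpha_k\le2\beta$.

*A Cholesky expansion.* Let $I+\Xi=T^{\mathsf T}T$ be an $m\times m$ positive definite matrix, with $T$ upper triangular and $T_{ii}>0$. The Schur complement formula gives
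$$\ln T_{ii}=\tfrac12\Xi_{ii}-\tfrac14\Xi_{ii}^2-\tfrac12\sum_{a<i}\Xi_{ai}^2+O\big(\|\Xi\|^3(1+|\ln T_{ii}|)\big).$$
The corresponding second-order expansion of $T_{ii}^q$ has remainder $O(\|\Xi\|^3(1+\|\Xi\|)^q)$. Suppose that
$$\mathbb E\Xi=0,\qquad \mathbb E\Xi_{ab}^2=2v(1+\delta_{ab}). \tag{14}$$
Then, up to the means of the remainders,
$$\mathbb E\ln T_{ii}=-iv,\qquad \mathbb ET_{ii}^q=1+(\tfrac12q^2-iq)v. \tag{15}$$
An error in the second moments in (14) produces an error of the same order in (15).

*Class* (I). Let $U$ be a uniform $l$-dimensional subspace and $Y$ a uniform orthonormal $m$-frame in $U^\perp$, both independent of $A$. Let $M$ be the quadratic form $y\mapsto\operatorname{dist}(Ay,AU)^2$ on $U^\perp$. Its inverse is the compression of $S=(A^{\mathsf T}A)^{-1}$ to $U^\perp$. With $K=\|A\|+\|A^{-1}\|$, its spectrum lies in $[K^{-2},K^2]$. Put
$$\lambda=\frac{\operatorname{tr}M}d,\qquad M_0=\frac M\lambda-I,\qquad \Xi=Y^{\mathsf T}M_0Y,\qquad v=\frac{\operatorname{tr}M_0^2}{2d^2}.$$
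Then $R_{l+i}=\sqrt\lambda\,T_{ii}$ and $Nv\le CK^8$. Given $A$ and $U$, the matrix $\Xi$ is centred, $\mathbb E\|\Xi\|^3\le CK^{12}N^{-3/2}$, and
$$\mathbb E\Xi_{aa}^2=\frac{2\operatorname{tr}M_0^2}{d(d+2)},\qquad
\mathbb E\Xi_{ab}^2=\frac{\operatorname{tr}M_0^2}{(d-1)(d+2)}\quad(a\ne b). \tag{16}$$
So (15) gives, with errors $O(K^CN^{-3/2})$,
$$\mathbb E[\ln R_{l+i}\mid A,U]=\tfrac12\ln\lambda-iv,$$
$$\ln\mathbb E[R_{l+i}^q\mid A,U]=\tfrac q2\ln\lambda+(\tfrac12q^2-iq)v. \tag{17}$$

We next check that $\mathbb Ev=N^{-1+o(1)}$, so that these errors are negligible. The upper bound is immediate. For the lower bound, write $\operatorname{var}$ for the variance of the eigenvalues of a matrix. Jensen's inequality gives
$$2c\le2(\gamma_1-\gamma_N)\le\mathbb E\ln\frac{\operatorname{tr}S\,\operatorname{tr}S^{-1}}{N^2}\le\mathbb E[K^4\operatorname{var}S].$$
Compute the mean square of $(Y^{\mathsf T}SY)_{12}$ by (16), once in $\mathbb R^N$ and once in $U^\perp$. This shows that $\operatorname{var}S\le C\,\mathbb E[\operatorname{var}M^{-1}\mid A]$. Also $\operatorname{var}M^{-1}\le2K^{12}dv$. Hence $\mathbb E[K^{16}Nv]\ge c'$, and the Cauchy–Schwarz inequality gives
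$$\mathbb E[Nv]\ge c''/\mathbb EK^{40}=N^{-o(1)}.$$

Averaging (17) now gives $\Delta\sim\mathbb Ev$ and the first relation in (13). Jensen's inequality gives the second with $\ge$.

If the singular values are deterministic, we may fix $A^{\mathsf T}A$. Then $\ln\lambda$ is a $CK^CN^{-1/2}$-Lipschitz function, in the Frobenius norm, of the rotation defining $U$. The Poincaré inequality on $SO(N)$ has constant $O(1/N)$ [22], so $\operatorname{Var}\ln\lambda\le N^{-2+o(1)}$. Since $|\ln\lambda|\le2\ln K$ and $Nv\le CK^8$, the loss in Jensen's inequality is $o(\Delta)$. This proves equality.

*Class* (G) is treated in the Appendix. ∎

## V. Applications

### A. Stochastic Cointegration

Replace $A_t$ by $\rho A_t$. The Oseledets spaces do not change, and the exponents shift by $\ln\rho$. The partially unstable phase is the interval $\gamma_N<-\ln\rho<\gamma_1$. When $\gamma_{r+1}<-\ln\rho<\gamma_r$, the choice $j=r$ in (2) gives
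$$D_{r+1}\le\frac{\gamma_r-\gamma_{r+1}}{\gamma_r+\ln\rho}.$$
Assume (M) at every gap of the spectrum, and let $p>1$. By Theorem 1, the leading residual has an infinite $p$-th moment on at least a fraction $1-1/p$ of the phase, measured in $\ln\rho$. In particular, **its variance is infinite on at least half of the phase**, in every dimension.

In the equality cases of Theorem 4, $\alpha_{r+1}$ is asymptotically a sawtooth function of $\ln\rho$. It falls linearly from 2 to 0, and it returns to 2 each time another direction becomes unstable. Suppose $\rho$ has a fixed density on a compact interval over which the hypotheses hold uniformly. Since the gaps tend to zero, $\alpha_{r+1}$ converges in law to the **uniform distribution on $[0,2]$**.

### B. The Log-Normal Ensembles

The main ensemble of [1] is $A_t=O_t\Sigma_tM_t\Sigma_t^{-1}O_t^{\mathsf T}$. Here $\Sigma_t$ is diagonal with i.i.d. log-normal entries, and $M_t$ is symmetric with uniform eigenvectors and i.i.d. log-normal eigenvalues. We take these laws to be fixed and nondegenerate, with all factors independent and redrawn at each step.

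For uniform $O_t$ the law is isotropic, and the moment condition of class (I) holds. Suppose the eigenvalues have a negative mean logarithm, so that $\sum_i\gamma_i\le-cN$. We also have
$$\gamma_N\ge-\tfrac12\ln\mathbb E\big[N^{-1}\operatorname{tr}(A^{\mathsf T}A)^{-1}\big]\ge-C.$$
A positive fraction of the exponents is therefore negative. Theorem 4 gives $\limsup\alpha_{r+1}\le2$ whenever $\gamma_1$ stays above a positive constant.

For $O_t=I$ the law is smooth. Indeed, $\Pi_3$ is an analytic function of parameters whose density is locally bounded below. It equals $I$ at $\Sigma_t=I$ and $(M_1,M_2,M_3)=(D,I,D^{-1})$, where $D$ is diagonal with distinct positive entries. Its differential there is onto, since every matrix has the form $X+YD$ with $X$ and $Y$ symmetric. By analyticity the differential is onto almost everywhere. Thus Theorems 1 and 2 apply throughout the partially unstable phase of both versions.

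### C. Incompressible Flows

Formula (6) gives $\Phi_{N,N}(M)=|\det M|$. For every smooth law with $|\det A|=1$, we therefore have $\alpha_N=D_N=N$. In three dimensions, the distance of a diffusing particle from the most stretched plane of such a linear random flow has an inverse cubic tail. The underlying moment identity is classical [11], and related statistics appear in the theory of passive scalars [23].

## VI. Conclusion

The stable directions of a partially unstable Kesten process do provide stationary combinations, as proposed in [1]. Under (M), these residuals are necessarily heavy-tailed, and the Lyapunov spectrum alone bounds their exponent. For isotropic or smooth laws, the exact exponent is the zero of (9). In the two limits we studied, it becomes an explicit function of the Lyapunov spectrum.

We have not proved (12) for non-Gaussian independent entries, for $\|B\|>\frac12$, or for the ensemble without rotations. Laws with finite support, for which (M) can fail, also remain open.

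## Appendix: Gaussian Coefficients with Arbitrary Mean

We prove (13) in class (G), with $\Delta\asymp1/N$. Constants depend only on $\sigma_0$, $m$ and $q$, unless a subscript indicates otherwise.

Start from a uniform complete flag $\xi$. Let $U_t$ be the image of its $l$-dimensional member under $\Pi_t$. In this appendix, $P_t$ is the projection onto $U_t^\perp$. Fix a horizon $n$, and call $(U_0,\dots,U_n)$ the *environment*.

Replace $G_t$ by $G_t(I-P_{t-1})+G_t'P_{t-1}$, where the $G'_t$ are independent copies. This does not change the law of the process. On $U_{t-1}^\perp$, the matrix $A_t$ now acts as $B+\sigma G_t'/\sqrt N$, and the $G_t'$ are independent of the environment.

In particular, $\mathbb ER_r(A,\xi)^2\le\frac14+\sigma^2d/N$ for every flag. Since $\gamma_r\ge0$, Jensen's inequality gives
$$\sigma^2d/N\ge\tfrac34. \tag{A1}$$
Thus $d\ge cN$ and $\sigma\ge c$.

### 1. An Adapted Metric

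Write $\overline M=\operatorname{tr}M/N$. Set $H_n=(N/d)P_n$, and define backwards in time
$$\mathcal L_t(M)=\lambda_t^{-1}P_{t-1}\big(B^{\mathsf T}MB+\sigma^2\overline M\,I\big)P_{t-1},\qquad H_{t-1}=\mathcal L_t(H_t),$$
where $\lambda_t$ is chosen so that $\overline{H_{t-1}}=1$. These objects depend only on the environment. By (A1),
$$\tfrac34\le\lambda_t\le\tfrac14+\sigma^2,\qquad \|H_{t-1}\|\le\tfrac13\|H_t\|+\tfrac43\sigma^2 .$$
It follows that $cP_t\le H_t\le CP_t$.

Let $Y_t$ be an $m$-frame in $U_t^\perp$ that is adapted to the next $m$ members of the flag and satisfies $Y_t^{\mathsf T}H_tY_t=I$. Choose signs so that
$$P_tA_tY_{t-1}=\sqrt{\lambda_t}\,Y_tT_t,\qquad T_t^{\mathsf T}T_t=I+\Xi_t,$$
with $T_t$ upper triangular with positive diagonal. The norms defined by the $H_t$ are uniformly equivalent to the Euclidean norm, so
$$R_{l+i}(\Pi_n,\xi)\asymp\prod_{t=1}^n\sqrt{\lambda_t}\,(T_t)_{ii}. \tag{A2}$$

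Let $\mathbb E_t$ denote expectation given the environment, $\xi$ and $G_1',\dots,G_t'$. The definition of $H_{t-1}$ gives $\mathbb E_{t-1}\Xi_t=0$. Put
$$J=Y_{t-1}^{\mathsf T}Y_{t-1},\qquad J'=Y_{t-1}^{\mathsf T}B^{\mathsf T}H_t^2BY_{t-1}.$$
Wick's formula gives
$$N\lambda_t^2\,\mathbb E_{t-1}(\Xi_t)_{ab}^2=\sigma^2(J'_{aa}J_{bb}+J'_{bb}J_{aa}+2J'_{ab}J_{ab})+\sigma^4\overline{H_t^2}\,(J_{aa}J_{bb}+J_{ab}^2). \tag{A3}$$

The entries of $\Xi_t$ are quadratic polynomials in Gaussian variables, so they are $O(N^{-1/2})$ in every conditional $L^p$. Moreover, given the images of the preceding columns, $(T_t)_{ii}$ is at least $cN^{-1/2}$ times the norm of a shifted standard Gaussian vector of dimension $d-i+1$. Hence $\mathbb E_{t-1}\ln^2(T_t)_{ii}\le C$. The remainders in (15) are therefore $O(N^{-3/2})$.

### 2. The Frame Becomes Isotropic

To obtain (14) from (A3), we show that $J$ and $J'$ are nearly scalar.

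Let $M=P_tMP_t$ be a bounded symmetric matrix determined by the environment. The same Gaussian computation, together with $\|T_t-I\|\le C\|\Xi_t\|$, gives
$$Y_t^{\mathsf T}MY_t=Y_{t-1}^{\mathsf T}\mathcal L_t(M)Y_{t-1}+O(N^{-1/2})\quad\text{in conditional }L^2. \tag{A4}$$

The map $\mathcal L_t$ preserves order and sends $H_t$ to $H_{t-1}$. For $M\ge0$ it satisfies $\mathcal L_t(M)\ge c\overline MH_{t-1}$. Thus $aH_t\le M\le bH_t$ implies
$$\big[a+c(\overline M-a)\big]H_{t-1}\le\mathcal L_t(M)\le\big[b-c(b-\overline M)\big]H_{t-1}.$$
The interval $[a,b]$ shrinks by a factor $1-c$.

Fix an integer $h$, and let $\langle M\rangle$ be the normalized trace of $\mathcal L_{t-h+1}\cdots\mathcal L_t(M)$. Iterating (A4) $h$ times gives
$$\mathbb E_{t-h}\big\|Y_t^{\mathsf T}MY_t-\langle M\rangle I\big\|\le C\epsilon,\qquad \epsilon=(1-c)^h+hN^{-1/2}. \tag{A5}$$

For $t>h$, apply this at time $t-1$. Define $a_t=\langle P_{t-1}\rangle$, $b_t=\langle P_{t-1}B^{\mathsf T}H_t^2BP_{t-1}\rangle$, and
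$$v_t=\frac{2\sigma^2a_tb_t+\sigma^4\overline{H_t^2}\,a_t^2}{2N\lambda_t^2}.$$
These numbers depend only on the environment. They satisfy $c\le Nv_t\le C$, with constants independent of $h$. Set $v_t=0$ for $t\le h$; those times contribute a term bounded in $n$.

By (A3), (A5) and (15), for $t>h$,
$$\mathbb E_{t-1}\ln(T_t)_{ii}=-iv_t+\frac{e_t'}N,\qquad
\ln\mathbb E_{t-1}(T_t)_{ii}^q=(\tfrac12q^2-iq)v_t+\frac{e_t}N. \tag{A6}$$
Here $|e_t|,|e_t'|\le C$, and both absolute values have $\mathbb E_{t-1-h}$-mean at most $C\epsilon$.

### 3. Moments in a Fixed Environment

Tilt step $t$ by the density $(T_t)_{ii}^q/\mathbb E_{t-1}(T_t)_{ii}^q$, and write $\widetilde{\mathbb E}$ for the resulting expectation. Then
$$\mathbb E_0\prod_t(T_t)_{ii}^q=\exp\Big[(\tfrac12q^2-iq)\sum_tv_t\Big]\ \widetilde{\mathbb E}_0\exp\Big(\frac1N\sum_te_t\Big).$$
Each density is bounded in conditional $L^2$. By the Cauchy–Schwarz inequality, the error in (A4) remains $O(N^{-1/2})$ in tilted conditional $L^1$. So (A5) and the bounds on $e_t$ hold under the tilt as well.

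Split the times into residue classes modulo $h+1$, apply Hölder's inequality, and condition successively within each class. For $N\ge Ch$, the logarithm of the last expectation is at most $C\epsilon n/N+O_h(1)$. Jensen's inequality gives the matching lower bound. With (A2), we obtain
$$\ln\mathbb E_0R_{l+i}(\Pi_n,\xi)^q=\Sigma+O(\epsilon n/N)+O_h(1), \tag{A7}$$
where
$$\Sigma=\sum_{t=1}^n\Big[\tfrac q2\ln\lambda_t+(\tfrac12q^2-iq)v_t\Big].$$

### 4. Fluctuations of the Environment

It remains to prove
$$0\le\ln\mathbb Ee^{\Sigma}-\mathbb E\Sigma\le C_h(1+n/N^2). \tag{A8}$$
The lower bound is Jensen's inequality, and the upper bound is trivial if $l=0$. Otherwise we combine path coupling [24] with the martingale argument for contracting chains [25].

For a function $f$ of an $l$-dimensional subspace, let $L(f)$ be the least constant such that rotating one direction of the subspace by an angle $\theta$ changes $f$ by at most $L(f)\theta$. Any two subspaces are joined by at most $l$ such rotations, through their principal angles. So the oscillation of $f$ is at most $2NL(f)$.

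We claim that, for large $N$,
$$L\big(U\mapsto\mathbb Ef(AU)\big)\le\tfrac35L(f),\qquad \operatorname{Var}f(AU)\le CL(f)^2. \tag{A9}$$
Let $Q$ be an orthonormal basis of $U$. Then $AU$ is distributed as the span of the columns of $BQ+\sigma\Gamma/\sqrt N$, where $\Gamma$ is a standard Gaussian $N\times l$ matrix. Let $\delta_a$ be the distance from column $a$ to the span of the others. Given the others, it is the norm of a shifted Gaussian vector of dimension $d+1$. Hence, by (A1),
$$\mathbb E\delta_a^{-2}\le\frac N{\sigma^2(d-1)}\le\frac43+o(1).$$

Moving column $a$ at unit speed rotates one direction of the span at speed at most $1/\delta_a$. Now rotate the first vector of $Q$ at unit speed, keeping $\Gamma$ fixed. Only the first column moves, at speed at most $\frac12$. Since $\frac12\sqrt{4/3}<\frac35$, the first bound in (A9) follows. The Gaussian Poincaré inequality gives the second:
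$$\operatorname{Var}f(AU)\le\frac{\sigma^2}N L(f)^2\sum_{a\le l}\mathbb E\delta_a^{-2}\le\frac l{d-1}L(f)^2 .$$

Next regard $\Sigma$ as a function of $U_0,\dots,U_n$. Rotating one direction of $U_t$ by $\theta$ changes $P_t$ and $H_t$ by $O(\theta)$ in the trace norm $\|\cdot\|_1$. It changes $\lambda_{t+1}$ by $O(\theta/N)$. For $u\le t$, the recursion for $H$ shows that the induced changes satisfy
$$N|\delta\lambda_u|\le\tfrac14\|\delta H_u\|_1,\qquad
\|\delta H_{u-1}\|_1\le\tfrac43\big(\tfrac14+\tfrac14\big)\|\delta H_u\|_1=\tfrac23\|\delta H_u\|_1 .$$
Also, $Nv_u$ is a polynomial in the $\lambda^{-1}$ and in normalized traces of products of the bounded matrices $B,B^{\mathsf T},P,H$, taken at times within $h+1$ of $u$. So $\Sigma$ has constant $L\le C_h/N$ in each variable.

By backward induction with (A9), $\mathbb E[\Sigma\mid U_0,\dots,U_t]$ also has constant $O_h(1/N)$ in $U_t$. The increments of this martingale are therefore $O_h(1)$, with conditional variance $O_h(N^{-2})$. Each has conditional exponential moment at most $1+O_h(N^{-2})$. The initial value has oscillation $O_h(1)$. This proves (A8).

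### 5. Conclusion of the Proof

Let $\bar v$ be a limit point of $n^{-1}\sum_t\mathbb Ev_t$ as $n\to\infty$, so that $c/N\le\bar v\le C/N$. Equations (5), (A2) and (A6) give
$$\gamma_{l+i}-\gamma_{l+i+1}=\bar v+O(\epsilon/N)\qquad(1\le i<m).$$
For $h$ and then $N$ large, $\Delta\asymp1/N$ and the indices $l+2,\dots,l+m$ are stable levels. Combining (10) with (A6)–(A8) gives
$$\phi_{l+i}(q)-q\gamma_{l+i}=\tfrac12q^2\bar v+O(\epsilon/N)+O_h(N^{-2})\qquad(2\le i\le m).$$
Letting $N\to\infty$ and then $h\to\infty$ proves (13). ∎
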